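# A counting proof that minimizing disagreements tolerates malicious misclassification

Claude

*Autonomous unpublished manuscript*

*Keywords:* Computational learning theory; PAC learning; Malicious misclassification noise; Massart noise; Minimizing disagreements

## 1. Introduction

A learner whose labels are unreliable can still choose a concept that contradicts as few of them as possible. Angluin and Laird [1] showed that this rule PAC learns every finite concept class when labels are reversed at random, at a rate below 1/2. The main theorem of Sloan [14, Theorem 9] says that the same sample size suffices when an adversary chooses the noisy labels.

Sloan's proof has two stages. It first treats random noise, applying Hoeffding's inequality [11] to the target and to each bad concept. It then shows that restoring correct labels cannot spoil a successful sample. The recent survey of Diochnos [8, Section 4.4] also proceeds through the random case.

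Here we prove the theorem in one stage, by raising one exponent and expanding the $m$th power of a sum of three numbers. The proof quotes no concentration inequality, computes no mean or variance, and optimizes no parameter. Its only other ingredients are the two in the noiseless Occam argument [4]: the union bound and $1-t\le e^{-t}$. It also gives a sample size smaller than Sloan's by a factor of at least $1/\varepsilon$. We do not consider Sloan's separate results on attribute noise.

## 2. Definitions and notation

### 2.1. PAC learning of concepts

We work in Valiant's model [15]. A *concept* is a subset of a domain, identified with its $\{0,1\}$-valued indicator function. Throughout, $C$ is a finite class of concepts, $c\in C$ is the target, and $P$ is an arbitrary probability distribution on the domain. The accuracy and confidence parameters satisfy $0<\varepsilon,\delta\le 1$.

A concept $h$ is *$\varepsilon$-good* if $P(h\,\triangle\, c)<\varepsilon$, where $\triangle$ is symmetric difference. Otherwise it is *$\varepsilon$-bad*.

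### 2.2. Noise

**Definition 1.** On its $i$th call, the *malicious misclassification oracle* $\mathrm{MMC}_\nu$ draws an instance $x_i$ from $P$ and tosses a coin. The coin makes the call *protected* with probability $1-\nu$ and *exposed* with probability $\nu$. All draws and tosses are independent. The oracle returns $(x_i,y_i)$, where $y_i=c(x_i)$ if the call is protected, and an adversary chooses $y_i$ if it is exposed.

We place no restriction on the adversary's choices. It may even see every instance and coin of the sample before choosing any label, as in [6, Appendix B].

An adversary that always reverses the exposed labels gives the random misclassification oracle of [1]. One that reverses them independently, with a probability depending on the instance, gives what is now called Massart noise [13].

### 2.3. Minimizing disagreements

**Definition 2.** Given a sample $(x_1,y_1),\dots,(x_m,y_m)$, the *disagreement number* $d_h$ of a concept $h$ counts the indices $i$ with $h(x_i)\ne y_i$. A *minimizer* is a member of $C$ with the least disagreement number.

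Since $c\in C$, every minimizer $h$ satisfies $d_h\le d_c$.

## 3. Misclassification noise results

Let $0\le\nu\le\nu_b<1/2$. Sloan's theorem states that, for a sample of size

$$
m=\frac{2}{\varepsilon^2(1-2\nu_b)^2}\,\ln\frac{|C|+1}{\delta} \tag{1}
$$

from $\mathrm{MMC}_\nu$, any minimizer is $\varepsilon$-good with probability at least $1-\delta$. Since $\varepsilon\le1$, this is contained in the following statement.

**Theorem 3.** *Let $C$ be a finite concept class and let $0\le\nu\le\nu_b<1/2$. Draw*

$$
m\ \ge\ \frac{2}{\varepsilon(1-2\nu_b)^2}\,\ln\frac{|C|}{\delta} \tag{2}
$$

*examples from $\mathrm{MMC}_\nu$. With probability at least $1-\delta$, every minimizer is $\varepsilon$-good, whatever labels the adversary chooses.*

**Remark.** The order of growth in (2) is known. It is due to Laird [12] for random misclassification. For Massart noise it follows from Bernstein's inequality; see [13] and, for finite classes, [10, Appendix B]. Our contribution is the proof.

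**Proof of Theorem 3.** Put $\gamma=1-2\nu$. Fix an $\varepsilon$-bad $h\in C$, and let $p=P(h\,\triangle\, c)\ge\varepsilon$. Each call is, independently of the others, of one of three types:

| Type of call | Probability | Number of such calls |
|---|---|---|
| $h(x_i)\ne c(x_i)$, protected | $\frac p2(1+\gamma)$ | $a$ |
| $h(x_i)\ne c(x_i)$, exposed | $\frac p2(1-\gamma)$ | $b$ |
| $h(x_i)=c(x_i)$ | $1-p$ | $m-a-b$ |

These types contribute $1$, at least $-1$, and $0$, respectively, to $d_h-d_c$. So $h$ can be a minimizer only if $a\le b$, an event over which the adversary has no influence. When $a\le b$,

$$
(1+\gamma)^a(1-\gamma)^b\ \le\ (1+\gamma)^b(1-\gamma)^b\ =\ (1-\gamma^2)^b. \tag{3}
$$

Let $w$ range over the $3^m$ sequences of types, and write $a$ and $b$ for the counts in $w$. With the convention $0^0=1$,

$$
\begin{aligned}
\Pr[a\le b]
&=\sum_{w:\ a\le b}(1-p)^{m-a-b}\left(\tfrac p2\right)^{a+b}(1+\gamma)^a(1-\gamma)^b\\
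&\le\ \sum_{\text{all }w}\,(1-p)^{m-a-b}\left(\tfrac p2\right)^{a}\left(\tfrac p2(1-\gamma^2)\right)^b\\
&=\left((1-p)+\tfrac p2+\tfrac p2(1-\gamma^2)\right)^m
\ =\ \left(1-\tfrac12p\gamma^2\right)^m .
\end{aligned} \tag{4}
$$

There are at most $|C|$ bad concepts, so the probability that one of them is a minimizer is at most $|C|\,e^{-\varepsilon\gamma^2m/2}$. By (2) and $\gamma\ge1-2\nu_b$, this is at most $\delta$. $\square$

Taking the two particular adversaries of Section 2.2, we also obtain the theorem of Angluin and Laird, which is the starting point of the proof in [14], together with Laird's improvement:

**Corollary 4.** *Theorem 3 holds for random misclassification and for Massart noise, whenever each label is reversed with probability at most $\nu_b$.*

### 3.1. Relation to earlier arguments

Comparing $h$ with $c$ only on $h\,\triangle\,c$ is the standard route to a bound of order $1/\varepsilon$ [12,13]. The observation that the adversary gains nothing against the target by giving a correct label is Sloan's. In our proof it reduces to the words "at least $-1$".

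The shortest route to (1) that we know by quoting a theorem is to apply Hoeffding's inequality once, to $a-b$. This gives $\Pr[a\le b]\le e^{-mp^2\gamma^2/2}$. The work then lies in the quoted inequality, whose proof uses Markov's inequality for an exponential moment, a convexity bound, a Taylor estimate and an optimization. The route through Bernstein's inequality needs a variance bound as well. Steps (3) and (4) replace all of this, and they give $p$ in the exponent where Hoeffding's inequality gives $p^2$.

The closest earlier idea is the Bhattacharyya bound for distinguishing two code words [9, Chapter 5]. That argument also enlarges the terms of a sum until the sum factors. In our setting it replaces both $1+\gamma$ and $1-\gamma$ by their geometric mean, and gives the somewhat sharper bound $(1-p+p\sqrt{1-\gamma^2})^m$. A further estimate of the square root then leads to (2). The same square root appears in the analysis of online learning with noisy labels by Ben-David, Pál and Shalev-Shwartz [2].

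Both bounds can be read as instances of Chernoff's method [7]: the second line of (4) is the mean of $(1+\gamma)^{b-a}$. We claim no novelty for that principle. The simplification comes from the one-sided step (3), which needs no auxiliary random variable and produces the required quantity $\gamma^2/2$ exactly, leaving nothing to approximate.

### 3.2. Adversarially chosen positions

Our proof requires that coins decide which calls are exposed. After his theorem, Sloan states an extension in which the adversary sees the sample and then mislabels any $\nu m$ or fewer examples [14, Corollary 10]. That extension does not hold. The model is essentially the nasty classification noise later studied by Bshouty, Eiron and Kushilevitz [5], under which arbitrarily small error is impossible; see also [3] and [8, Section 4.4]. We include a short example of this known obstruction.

**Proposition 5.** *Let $0<\nu<1/2$ and $m\ge4/\nu$, and suppose the adversary may mislabel any $\nu m$ or fewer of $m$ noiseless examples. There are a class of two concepts, a target and a distribution for which, with probability greater than $1/3$, the adversary can force the only minimizer to have error $\nu/2$.*

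**Proof.** Take the domain $\{u,v\}$ with $P(u)=\nu/2$, the class $\{\emptyset,\{u\}\}$, and the target $\emptyset$. Let $N$ be the number of occurrences of $u$ in the sample. Markov's inequality gives $\Pr[N>\nu m]\le1/2$, and $\Pr[N=0]\le e^{-\nu m/2}\le e^{-2}$. Hence $1\le N\le\nu m$ with probability at least $1/2-e^{-2}>1/3$.

In that case the adversary gives every occurrence of $u$ the label 1. The concept $\{u\}$ then has no disagreements, while the target has $N\ge1$. $\square$

For $\varepsilon<\nu/2$ and $\delta\le1/3$, the sample size (1) exceeds $4/\nu$, so Proposition 5 refutes the extension. Sloan's theorem itself is unaffected.
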